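\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\|#1\|_{\rm sp}}
\DeclareMathOperator{\grad}{grad}

\title{Memory--Pass Trade-offs for Stationary Points of the\\ Tucker Decomposition of Very Large Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order QR iteration (HOQRI) approaches the stationary points of the Tucker problem by reading the nonzeros of a tensor many times, with a working memory linear in the dimension $I$. We determine, up to logarithms, how many passes any such method needs. Fix an order $N\ge3$ and a rank $(K,\ldots,K)$, and normalize the optimal objective to be at most one. The task is to reach a Riemannian gradient of norm at most $\eps$ without losing more than $\eps$ of the initial objective. For nonzeros listed in a worst-case order and $I^\alpha$ bits of memory, the number of passes as $I\to\infty$ is $\eps^{-5/3}$ for $1<\alpha<2$ and $\eps^{-4/3}$ for $2<\alpha<3$, up to factors logarithmic in $1/\eps$. The lower bounds are unconditional and hold for all randomized streaming algorithms, linear or not. They require $I$ to be exponentially large in a power of $1/\eps$.
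\end{abstract}

\section{Introduction}

Multiway data sets are stored as tensors, and the Tucker decomposition \cite{tucker} compresses a tensor by choosing one low-dimensional subspace in each mode. The usual way to compute it is the higher-order orthogonal iteration (HOOI) \cite{hooi}. On large and sparse data, the dense arrays that HOOI forms can be larger than the input, and several methods have been designed to avoid them \cite{met,shot}. The higher-order QR iteration (HOQRI) of Sun, Bhat, Wang and Huang \cite{hoqri} needs only as much working memory as the solution occupies. Its analysis bounds the squared gradient of each updated factor by the gain in the objective, which corresponds to $O(\eps^{-2})$ passes over the data for a tolerance $\eps$.

This leaves two questions. How few passes are possible with the memory of HOQRI? And how much more memory does it take to do better? We answer both for very large tensors of fixed order $N\geq3$ and fixed equal ranks, when the nonzeros are read in a worst-case order and the output must be essentially as good as the initial point. Table~\ref{tab:main} gives a preview, and Theorem~\ref{thm:main} is the precise statement.

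\begin{table}[h]
\centering
\caption{Optimal number of passes for an $I\times\cdots\times I$ tensor of order $N\ge3$, as $I\to\infty$ for fixed $\eps$ and up to factors logarithmic in $1/\eps$. For $N=3$ the table covers every non-integer $\alpha>1$.}\label{tab:main}
\begin{tabular}{l|ccc}
\toprule
memory of $I^\alpha$ bits & $1<\alpha<2$ & $2<\alpha<3$ & $\alpha>N$\\
\midrule
passes & $\eps^{-5/3}$ & $\eps^{-4/3}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Thus the exponent $2$ can be lowered to $5/3$ with nearly linear memory, and no memory of size $o(I^2)$ lowers it further. In particular, storing the intermediate arrays of HOOI does not improve the exponent. For third-order tensors there is exactly one more step before the memory suffices to hold a dense tensor.

The lower bounds are the main contribution, and their proof has two parts. We construct third-order tensors whose nearly stationary points of high objective value all lie at the end of a long chain of hidden vectors. We then show that a small Gaussian perturbation forces every algorithm with limited memory to learn this chain one link per pass, even though it sees every entry in every pass.

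\section{Preliminaries}

This section fixes the notation and reviews the closest earlier work.

\subsection{Tensors and notations}

\noindent\textbf{Norms.} For vectors, tensors and collections of factors, $\|\cdot\|$ is the Euclidean norm. The spectral norm $\spn{\tX}$ is the largest inner product of $\tX$ with an outer product of unit vectors. For matrices it is the operator norm.

\noindent\textbf{Mode products.} Given matrices $\{U\}=\{U_1,\ldots,U_N\}$, we write $\tX\times\{U^\T\}$ for the contraction of each mode $n$ with $U_n$. Leaving out mode $n$ gives $\tX\times_{-n}\{U^\T\}$, whose mode-$n$ unfolding is denoted by $Y_n$. Bounding each entry separately gives
\begin{equation}\label{eq:multi}
\|\tX\times\{U^\T\}\|\le\spn{\tX}\prod_n\|U_n\|.
\end{equation}

\noindent\textbf{Constants.} The letters $c,C$ denote positive constants that may change from line to line. They may depend on $N$ and $K$, but never on a dimension or a tolerance.

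\subsection{Tucker decomposition}

For $\tX\in\bbR^{I\times\cdots\times I}$ of order $N$, the rank-$(K,\ldots,K)$ Tucker problem is to maximize
\[
f(\{U\})=\|\tX\times\{U^\T\}\|^2
\]
over matrices $U_n\in\bbR^{I\times K}$ with orthonormal columns. Its optimal value $f_{\sup}$ lies between $\spn{\tX}^2$ and $K^N\spn{\tX}^2$. The Riemannian gradient has blocks
\[
\grad_nf=2(\mathrm{Id}-U_nU_n^\T)Y_nY_n^\T U_n .
\]
By \eqref{eq:multi}, for tensors of bounded spectral norm, $f$ and $\grad f$ are $C$-Lipschitz in the factors, and $C$-Lipschitz in $\tX$ with respect to $\spn{\cdot}$. When $K=1$ and $f>0$, the gradient formula gives
\begin{equation}\label{eq:range}
\big\|U_n\mp Y_n/\sqrt f\big\|\le\|\grad f\|/(2f)
\end{equation}
for one choice of sign.

HOQRI replaces $U_n$ by an orthonormal basis of $Y_nY_n^\T U_n$. This product, called TTMcTC in \cite{hoqri}, takes one pass over the nonzeros to form the core and one more to accumulate the result. The underlying alternating subspace iteration goes back to Kroonenberg and de Leeuw \cite{kdl}. Convergence of this iteration or of HOOI is studied in \cite{xu,hoqri,lww}. One-pass sketching methods \cite{sglt} bound the approximation error, which is a different goal from stationarity.

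For general functions with Lipschitz first and third derivatives, Carmon, Duchi, Hinder and Sidford \cite{guilty} find an $\eps$-stationary point with $O(\eps^{-5/3}\log(1/\eps))$ gradients. They also proved an $\Omega(\eps^{-8/5})$ lower bound using chains of coordinates \cite{cdhs}. Zhou \cite{zhou} reached the exponent $5/3$ with a block-chain construction, and randomized versions appear in \cite{zhang,zss}. We borrow from these works the idea of a nonconvex chain slowed down by quadratic chains. Their results concern derivative oracles for specially designed functions on $\bbR^d$. They do not restrict an algorithm that reads the coefficients of a multilinear objective.

Hiding a low-rank signal in Gaussian noise is also an established technique. Simchowitz, El Alaoui and Recht \cite{ser} use it against matrix-vector queries. Kacham and Woodruff \cite{kw} show that recovering the signal in a $d\times d$ matrix takes $\Omega(\log d/\log\log d)$ rounds of $d^{2-\Omega(1)}$ \emph{linear} measurements. Dudeja and Hsu \cite{dh} use communication complexity to bound the memory needed for tensor PCA from independent samples. Our Theorem~\ref{thm:stream} allows arbitrary computation on the entries of a single tensor, and it tracks a whole chain of signals.

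\section{Problem Statement}

An \emph{instance} consists of a tensor with $f_{\sup}\le1$, a list of its nonzeros, and initial factors $\{U^0\}$. Each nonzero appears once in the list, together with its indices. An \emph{$\eps$-solution} is a feasible $\{U\}$ with
\[
f(\{U\})\ge f(\{U^0\})-\eps,\qquad \|\grad f(\{U\})\|\le\eps .
\]
These are quantitative forms of the two guarantees in \cite{hoqri}, monotonicity and stationarity. Some condition on the value is needed, since all points with $f=0$ are stationary.

A \emph{streaming algorithm with $s$ bits and $p$ passes} reads the list $p$ times in the given order and keeps an $s$-bit state. The next state is an arbitrary measurable function of the current state and the entry being read, and the output is an arbitrary measurable function of the final state. These functions may depend, free of charge, on $\{U^0\}$ and on a random string. Computation is not counted.

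\begin{theorem}\label{thm:main}
Fix $N\ge3$, $K\ge1$ and $q\in\{1,2\}$, and put $e_1=5/3$ and $e_2=4/3$. For every $0<\eps\le c$ there is a number $C_\eps\le\exp(\eps^{-C})$ with the following properties.
\begin{enumerate}
\item[(a)] Let $s\geq1$ and $I\ge C_\eps s^{1/(q+1)}$. A streaming algorithm with $s$ bits that returns an $\eps$-solution with probability at least $2/3$ on every instance needs at least
\[
c\,\eps^{-e_q}\big(\log\log(1/\eps)\big)^{-5/2}
\]
passes. This remains true for instances with at most $C_\eps s^{3/(q+1)}$ nonzeros of $O(\log I)$ bits each.
\item[(b)] For $I\ge C_\eps$, a deterministic streaming algorithm with $C_\eps I^q\log I$ bits returns an $\eps$-solution in at most $C\eps^{-e_q}\log(1/\eps)$ passes.
\end{enumerate}
\end{theorem}

At the memory of HOQRI, $s=O(I\log I)$, the hard tensors for $q=1$ are sparse: they have $I^{3/2+o(1)}$ nonzeros. The last column of Table~\ref{tab:main} is immediate, because the algorithm can store a rounded copy of the tensor.

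\section{Proposed Construction}\label{sec:construction}

We first build a quartic polynomial, to be thought of as an energy to minimize. Section~\ref{sec:stationary} turns it into a tensor.

\subsection{Construction description}

Let $\lambda\gg\nu\gg\kappa$ be small absolute constants, chosen in this order, with $\kappa\le\nu^2$. For a sufficiently large integer $m$ put
\[
\delta=1/m,\qquad J=\lfloor\kappa\delta^{-2}\rfloor,\qquad L=\lceil\nu\delta^{-2}\rceil,\qquad k=\lceil\log_2\log_2\delta^{-4}\rceil .
\]
The variables are $z\in\bbR^k$ and the vectors
\[
a_j,b_j\quad(1\le j\le J),\qquad x_{j,i}\quad(1\le j<J,\ 1\le i\le 2L).
\]
For $q=2$ these vectors lie in $\bbR^D$, where $D$ is arbitrary. For $q=1$ they are scalars. Fix a unit vector $e$, with $e=1$ in the scalar case, and write $\bar v=\ip ev$ and $v^\perp=v-\bar ve$. Omitting an index means concatenating over it.

\noindent\textbf{Barrier.} With $z_{k+1}=0$, let
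\[
Q(\rho,z)=\tfrac12(z_1-\rho)^2+\tfrac12\sum_{i=1}^k(z_{i+1}-z_i^2)^2 .
\]

\noindent\textbf{Penalty.} With $\rho=\frac32(1-\ip ab)+\|x\|^2$, let
\[
P=\tfrac14(\|a\|^2-1)^2+\tfrac12\sum_{l\ge j+2}\|a_j\|^2\|a_l\|^2
+\sum_j\Big(\tfrac12\|b_j-\bar a_j^2e\|^2+\|a_j\|^4-\bar a_j^4\Big)+Q(\rho,z).
\]

\noindent\textbf{Energy.} With the convention $\bar x_{j,0}=\frac32\delta\bar a_j$, let
\begin{align*}
E={}&P-\delta^2\sum_j\Big(\tfrac j2\|a_j\|^2+\tfrac13\bar a_j^3\Big)-\delta^3\sum_{j<J}\sum_{i>L}\ip{a_{j+1}}{x_{j,i}}\\
&+\sum_{j,i}\Big(2\|x_{j,i}\|^4-\tfrac12\bar x_{j,i}^4-4\delta\bar x_{j,i}^3
+\delta^2(13-10\|a_j\|^2)\|x_{j,i}\|^2-\delta^{3-q}\,\bar x_{j,i-1}^{\,q}\,\bar x_{j,i}\Big).
\end{align*}

\noindent\textbf{Delay lines.} For $q=2$ set $\hat E=E$ and $\hat P=P$. For $q=1$, each $j<J$ and each $2\le i\le L+1$, introduce new scalars $y_1,\ldots,y_{m-1}$. Put $y_0=\sqrt\delta\,x_{j,i-1}$ and $y_m=\sqrt\delta\,x_{j,i}$, and form
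\begin{equation}\label{eq:wire}
\tfrac12\sum_{l=1}^m(y_l-y_{l-1})^2-\tfrac12\delta^2(x_{j,i}-x_{j,i-1})^2\ \ge0 .
\end{equation}
Let $y$ collect all these new scalars and let $z'\in\bbR^k$ be one more variable. Set $\hat P=P+Q(\|y\|^2/10,z')$, and let $\hat E$ be $E+Q(\|y\|^2/10,z')$ plus all the terms \eqref{eq:wire}. Each such term cancels the monomial $x_{j,i-1}x_{j,i}$ of $E$.

\noindent\textbf{Levels.} The variables $z,z',a_1,b_1$ have level $0$. The level increases by one at each step of the sequence $a_j,x_{j,1},\ldots,x_{j,L+1}$, into which the delay lines are inserted when $q=1$. The variables $a_{j+1}$, $b_{j+1}$ and $x_{j,i}$ with $i>L$ all share one level. The level $T$ of $a_J$ is therefore of order $\delta^{-5}$ for $q=1$ and $\delta^{-4}$ for $q=2$. That is,
\begin{equation}\label{eq:T}
T=\Theta(\delta^{-3e_q}).
\end{equation}

\subsection{Intuition}

A chain that switches on $\delta^{-4}$ coordinates of size $\delta$ ends at distance $1/\delta$ from its start, so it does not fit on a unit sphere. We cut it into $J$ segments $x_j$ and use $a$ as a clock. While $a_j\approx e$, the coordinates of segment $j$ switch on one after another. The second half of the segment then pushes the clock toward $a_{j+1}=e$, and the term $13-10\|a_j\|^2$ suppresses the segment that has been used.

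A compact domain tends to create additional stationary points, any of which would be an acceptable output. The barrier prevents this. By repeated squaring, it exerts almost no force for $|\rho|\le0.45$, while it excludes values of $\rho$ much above $1$. Its length $k$ is the source of the $\log\log$ factor.

\section{Stationarity Analysis}\label{sec:stationary}

We locate the nearly stationary points of the polynomial, then of a form on a sphere, and finally of a tensor. The notation $o(\cdot)$ refers to $\delta\to0$.

\subsection{Stationary points of the polynomial}

\begin{theorem}\label{thm:poly}
If $P\le3\kappa$ and $\|\nabla E\|\le\kappa\delta^3$, then $\bar a_J\ge1/2$. The same conclusion holds if $\hat P\le3\kappa$ and $\|\nabla\hat E\|\le\kappa^2\delta^3$.
\end{theorem}

\begin{proof}
In this proof, constants do not depend on $\lambda,\nu,\kappa$ unless a subscript says so. Let $\mu=\partial Q/\partial\rho$. The bound on $P$ and Lemma~\ref{lmm:barrier}(i) in the Appendix give $\|a\|^2=1+O(\nu)$, $\|b\|\le1+O(\nu)$ and $-C\nu\le\rho\le1+C\nu$. Hence
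\begin{equation}\label{eq:basic}
\|x\|^2\le2,\qquad \sum_j\bar a_j^3=\ip ab+O(\nu)\ge\tfrac14 .
\end{equation}
We have $|\mu|\le\sqrt{2Q}\le C\nu$, and the other two parts of the lemma give
\begin{equation}\label{eq:mu}
\mu\ge-o(\delta^2),\qquad\text{and}\quad\mu=O(\delta^3)\ \text{ if }\rho\le0.45 .
\end{equation}

\emph{Size of the segments.} Take the inner product of $\nabla_{x_j}E$ with $x_j$. Use \eqref{eq:mu}, the bound $\sum_{i\ge2}|\bar x_{j,i-1}|^q|\bar x_{j,i}|\le\sum_{i\ge1}\|x_{j,i}\|^{q+1}$, and the inequality $6r^4-15\delta r^3\ge r^4-11.25\,\delta^2r^2$. This gives
\[
\|\nabla_{x_j}E\|\,\|x_j\|\ge\frac{\|x_j\|^4}{2L}+\delta^2(12-20\|a_j\|^2)\|x_j\|^2-C\big(\delta^3\|a_j\|+\sqrt\nu\,\delta^2\|a_{j+1}\|\big)\|x_j\| .
\]
Let $\chi_j$ be $1$ if $\|a_j\|^2>1/2$, which happens at most twice, and $0$ otherwise. Using the quartic term when $\chi_j=1$ and the quadratic term when $\chi_j=0$, we obtain
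\begin{equation}\label{eq:size}
\|x_j\|\le C\sqrt\nu\,(\chi_j+\|a_{j+1}\|)+\epsilon_j,\qquad\textstyle\sum_j\epsilon_j^2=O(\delta^2).
\end{equation}
In particular $\|x\|^2=O(\nu)$.

\emph{The clock equation.} Put $x_0=x_J=0$, take $a_l=0$ outside $1\le l\le J$, and define
\begin{gather*}
\sigma_j=\sum_{|l-j|\ge2}\|a_l\|^2,\qquad g_j=\delta\sum_{i>L}x_{j-1,i},\qquad \tau=\delta^2+\tfrac92\mu,\\
\beta_j=\|a\|^2-1-\tfrac94\mu^2+\sigma_j-j\delta^2-20\delta^2\|x_j\|^2 .
\end{gather*}
The gradient in $b$ gives $b_j=\bar a_j^2e+\frac32\mu a_j+O(\delta^3)$. Substituting this in the gradient in $a$ yields
\begin{equation}\label{eq:clock}
(\beta_j+4\|a_j\|^2)a_j-(4\bar a_j^3+\tau\bar a_j^2)e=\delta^2g_j+O(\delta^3).
\end{equation}
In both formulas the error is bounded in the Euclidean norm over all $j$. Moreover $\beta_j=\sigma_j+O(\nu)$, $\tau=O(\nu)$ and $\|g_j\|\le C\sqrt\nu\|x_{j-1}\|$, so $\|g\|=O(\nu)$. The inner product of \eqref{eq:clock} with $a_j$ shows that
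\begin{equation}\label{eq:far}
\sum_{j:\ \sigma_j\ge\lambda^2}\|a_j\|^2=O_\lambda(\delta^4).
\end{equation}
Its components orthogonal and parallel to $e$ show, in this order, that
\begin{equation}\label{eq:large}
\|a_j\|\ge\lambda\quad\Longrightarrow\quad a_j^\perp=O_\lambda(\delta^2),\qquad\beta_j=\tau\bar a_j+O(\nu\delta^2/\|a_j\|).
\end{equation}
Since $\sum_l\|a_l\|^2\sigma_l\le12\kappa$, some $l$ has $\sigma_l=O(\kappa)$. Also $\|a_{l-1}\|^2\|a_{l+1}\|^2\le6\kappa$. Hence two consecutive indices $j,j+1$ carry all but $O(\nu)$ of $\|a\|^2$.

\emph{The clock is not between two positions.} Suppose that $\|a_j\|,\|a_{j+1}\|\ge\lambda$. All other indices are covered by \eqref{eq:far}, so $\beta_j-\beta_{j+1}=\delta^2+O(\nu\delta^2)$. By \eqref{eq:large},
\[
1+\tau\delta^{-2}(\bar a_{j+1}-\bar a_j)=O(\nu/\lambda).
\]
Here $\bar a_j^2+\bar a_{j+1}^2=1+O(\nu)$ and $\tau\delta^{-2}\ge1-o(1)$. There are four sign patterns.
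\begin{itemize}
\item If both numbers are negative, \eqref{eq:basic} fails.
\item If $\bar a_j<0<\bar a_{j+1}$, the left side is at least $1$.
\item If $\bar a_{j+1}<0<\bar a_j$, then $|\bar a_j|+|\bar a_{j+1}|\ge1+\lambda^2/2$, and the left side is at most $-\lambda^2/3$.
\item If both are positive, then $\rho\le\frac32(1-2^{-1/2})+O(\nu)<0.45$. Thus $\tau\delta^{-2}=1+o(1)$, and the left side is at least $\lambda/2$.
\end{itemize}
Each case is impossible for $\nu\ll\lambda^3$. Consequently there is a single index, again called $j$, outside which $a$ has norm at most $2\lambda$. By \eqref{eq:basic} and \eqref{eq:large}, $\bar a_j=1+O(\lambda)$. It follows that $\rho=O(\lambda)$ and $\mu=O(\delta^3)$. It remains to exclude $j<J$.

\emph{The current segment is switched on.} Assume $j<J$ and put $\xi_i=x_{j,i}/\delta$, with $\bar\xi_0=\frac32\bar a_j$ and $\bar\xi_{2L+1}=0$. The gradient in $x_{j,i}$ gives $\xi_i^\perp=O(\lambda)$, and then
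\begin{equation}\label{eq:chain}
\bar\xi_i\big(6(1-\bar\xi_i)^2+O(\lambda)\big)=\bar\xi_{i-1}^{\,q}+q\,\bar\xi_i^{\,q-1}\bar\xi_{i+1}+O(\lambda).
\end{equation}
At an index where $|\bar\xi_i|$ is largest, this shows $|\bar\xi_i|\le2.1$, because $6(r-1)^2-3r\ge0.96$ for $r\ge2.1$.

Next, $\bar\xi_i\ge-C\lambda$ for all $i$. For $q=1$, a negative minimum $-r$ satisfies $-5r\ge-2r-C\lambda$. For $q=2$, we have $\bar\xi_i(6(1-\bar\xi_i)^2-2\bar\xi_{i+1}+O(\lambda))\ge-C\lambda$, and the bracket exceeds $1$ when $\bar\xi_i<0$.

If now $\bar\xi_{i-1}\ge1>\bar\xi_i$, the left side of \eqref{eq:chain} is at most $8/9+C\lambda$ and the right side is at least $1-C\lambda$. This is impossible, so $\bar\xi_i\ge1$ for all $i\le2L$ by induction. Therefore
\begin{equation}\label{eq:push}
\bar g_{j+1}\ge\nu,\qquad\|g_{j+1}^\perp\|\le C\lambda\nu .
\end{equation}

\emph{Nothing balances this force.} Write $v=a_{j+1}$, so $\|v\|\le2\lambda$. By \eqref{eq:far} and \eqref{eq:large},
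\[
\beta_{j-1}=\|v\|^2+\delta^2(\bar a_j+1+O(\nu)),\qquad
\beta_{j+1}=\|a_{j-1}\|^2+\delta^2(\bar a_j-1+O(\nu)),
\]
where the first formula is needed only for $j>1$. In that case \eqref{eq:size} gives $\|g_{j-1}\|\le C\nu\|a_{j-1}\|+C\delta$. The inner product of \eqref{eq:clock} at $j-1$ with $a_{j-1}$ then shows that $(\|v\|^2+\delta^2)\|a_{j-1}\|\le C\delta^3$. Hence $\|a_{j-1}\|\le C\delta$ and $\|a_{j-1}\|\|v\|\le C\delta^2$, and so $\|a_{j-1}\|^2v=O(\delta^3)$.

Since $\bar a_j^2=1-\|v\|^2+O(\nu)$, equation \eqref{eq:clock} at $j+1$ becomes
\[
(\delta^2\beta+4\|v\|^2)v-(4\bar v^3+\delta^2\bar v^2)e=\delta^2g_{j+1}+O(\delta^3),\qquad|\beta|\le\|v\|^2+C\nu .
\]
Its orthogonal component and \eqref{eq:push} give $\|v\|^2\|v^\perp\|\le C\lambda\nu\delta^2$. The same bound then holds for $\|v^\perp\|^2|\bar v|$. The parallel component now gives
\[
\bar g_{j+1}\le|\bar v|^3-\bar v^2+C\lambda\nu\le C\lambda\nu ,
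\]
contradicting \eqref{eq:push}. Thus $j=J$, which proves the first claim.

\emph{Delay lines.} For $q=1$, the terms \eqref{eq:wire} sum to $\frac12(y-y^*)^\T A(y-y^*)$. Here $A\succeq4\delta^2\mathrm{Id}$ is a direct sum of Dirichlet path Laplacians, and $y^*$ interpolates the end values linearly. The map $x\mapsto y^*$ is linear of norm at most $1$. Let $\mu'$ be the derivative of the second barrier in its first argument. Then
\[
\nabla_y\hat E=A(y-y^*)+\mu'y/5 .
\]
Lemma~\ref{lmm:barrier}(iii) gives $\mu'\ge-o(\delta^2)$. Solving for $y$ and using \eqref{eq:basic}, which needs only $P\le3\kappa$, we get $\|y\|\le(1+o(1))\|x\|+o(1)\le2$. Lemma~\ref{lmm:barrier}(ii) now gives $\mu'=O(\kappa^2\delta^3)$. Thus $A(y-y^*)=O(\kappa^2\delta^3)$, so $\|\nabla E\|\le\kappa\delta^3$ and the first claim applies.
\end{proof}

\subsection{A quartic form on the sphere}

Let $\zeta$ collect all variables of $\hat E$. By Lemma~\ref{lmm:barrier}(i), $\hat P(\zeta)\le3\kappa$ implies $1+\|\zeta\|^2\le R^2/2$, where $R^2=Ck$. Add two scalars $t,t'$ of level $0$. For $\omega=(t,\zeta,t')$ define the quartic form
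\[
F(\omega)=t^4\hat E(\zeta/t)+\big(t^2-R^{-2}\|\omega\|^2\big)^2 .
\]
Let $\omega^0$ be the unit vector with $t=1/R$, $a_1=b_1=e/R$, $t'>0$ and all other coordinates zero. Then $F(\omega^0)=-\frac56\delta^2R^{-4}<0$.

\begin{lemma}\label{lmm:sphere}
If $\|\omega\|=1$, $F(\omega)\le\delta^2$ and $\|\grad F(\omega)\|\le\kappa^2\delta^3/(4R^3)$, then the block $a_J$ of $\omega$ satisfies $|\bar a_J|\ge1/(3R)$.
\end{lemma}

\begin{proof}
We have $j\delta^2\le\kappa$, $\|a\|^2\le2+\hat P$ and $\frac32r^4-5\delta r^3\ge-C\delta^2r^2$. These give $\hat E\ge\hat P/2-\kappa-C\delta^2(1+\|\zeta\|^2)^2$ everywhere. Hence
\[
(t^2-R^{-2})^2+\tfrac12t^4\hat P(\zeta/t)\le\kappa t^4+C\delta^2,
\]
interpreted by continuity at $t=0$. Since $\delta R^2=o(1)$, it follows that $\frac23\le t^2R^2\le\frac32$ and $\hat P(\zeta/t)\le3\kappa$. Thus $t^2+\|\zeta\|^2\le\frac34$ and $|t'|\ge\frac12$.

For a unit vector $h$, the vector $(0,h,-\ip\zeta h/t')$ is tangent to the sphere and has norm at most $2$. The derivative of $F$ along it is $t^3\ip{\nabla\hat E(\zeta/t)}h$. Therefore $\|\nabla\hat E(\zeta/t)\|\le\kappa^2\delta^3$, and Theorem~\ref{thm:poly} gives $|\bar a_J|\ge|t|/2$.
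\end{proof}

\subsection{Third-order tensors with hidden vectors}

\begin{definition}[Planted family]
Let $\Phi$ be a finite list of \emph{hidden} unit vectors in $\bbR^D$, each with a level. In each of three modes, designate disjoint blocks of $D$ coordinates, and assign a member $\phi_{[i]}$ of $\Phi$ to each block $i$. A member may be assigned to several blocks. A \emph{planted family} has the form
\[
\tX_\Phi=\tX_{\rm pub}+\sum_{i,j,l}S_{ijl}\,\phi_{[i]}\otimes\phi_{[j]}\otimes\phi_{[l]},
\]
where each term is placed in its block $(i,j,l)$, and $\tX_{\rm pub}$ and $S$ do not depend on $\Phi$. The \emph{height} of a term is the largest of its three levels. The family is \emph{$q$-local} if every nonzero term of height $\ell$ has at least $q+1$ factors of level at least $\ell-1$.
\end{definition}

\begin{theorem}\label{thm:tensor}
Let $q\in\{1,2\}$ and $\eta=c\delta^3/R^3$. For every $D$ there is a $q$-local planted family with $\spn{\tX_\Phi}\le2$, dimensions at most $\delta^{-C}D$, and at most $\delta^{-C}$ nonzero coefficients $S_{ijl}$, all bounded by $C$. Its rank-one objective $f$ has the following properties.
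\begin{enumerate}
\item[(i)] Some triple of unit vectors, determined by the hidden vectors of level at most $1$, has $f\ge2-\delta^4$.
\item[(ii)] A fixed block of the first mode carries a hidden vector $\phi_*$ of level $T$. If $f(u,v,w)\ge2-\eta$ and $\|\grad f(u,v,w)\|\le\eta$, then this block $u_*$ of $u$ satisfies $|\ip{u_*}{\phi_*}|\ge1/(4R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Reduction to the form $F$.} Suppose that $F_2(u,v)=F_2(v,u)$ is a biquadratic form, bounded by $C$ on unit vectors, with $F_2(\omega,\omega)=F(\omega)$. For a small constant $\gamma>0$ let
\[
G(u,v)=\ip uv^2+\|u\|^2\|v\|^2-\gamma F_2(u,v).
\]
Suppose also that $B$ is a bilinear map with $|\,\|B(u,v)\|^2-G(u,v)|\le\delta^4$ on unit vectors. The tensor $\ip{B(u,v)}w$ has spectral norm at most $2$. Taking $u=v=\omega^0$ and $w$ parallel to $B(u,v)$ gives $f\ge2-\delta^4$.

Let $(u,v,w)$ be as in (ii). By \eqref{eq:range}, $w$ is within $C\eta$ of $\pm B(u,v)/\|B(u,v)\|$. Hence $G\ge2-C\eta$ and $\|\grad G\|\le C\eta$. After changing the sign of $v$ if necessary, $r=\ip uv\ge1/2$. The symmetry of $F_2$ gives
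\[
\grad_uG-\grad_vG=2r(1+r)(v-u)+O(\gamma\|u-v\|),
\]
so $\|u-v\|\le C\eta$. Consequently $F(u)\le C\eta$ and $\|\grad F(u)\|\le C\eta$, and Lemma~\ref{lmm:sphere} applies to $u$. It remains to construct $B$ with the required locality.

Expand $F$ according to its definition, omitting for $q=2$ the terms that contain a bar. What remains is a sum of boundedly many expressions of three kinds:
\begin{itemize}
\item a product of two quadratic forms with matrices $A_1,A_2$ of bounded spectral norm;
\item a sum of distinct monomials $\omega_i^2\omega_j^2$ with bounded coefficients;
\item a sum of monomials $t\omega_j\omega_i^2$ with bounded coefficients, in which each $i$ and each $j$ occurs boundedly often.
\end{itemize}
Each can be written as $\ip{\omega\otimes\omega}{H(\omega\otimes\omega)}$ with $\spn H\le C$. Take, respectively, $A_1\otimes A_2$, a diagonal matrix, and a matrix with boundedly many nonzeros in each row and column. Let $H$ be the sum, made symmetric and averaged over the exchange of the two tensor factors.

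\emph{The case $q=1$.} Take $F_2=\ip{u\otimes v}{H(u\otimes v)}$. The quadratic forms above couple only variables whose levels differ by at most one, and in the third kind $i$ and $j$ have equal levels. So among the four indices of a nonzero entry of $H$, the two largest levels differ by at most one.

Give a pair $(i,j)$ the larger of the levels $\ell_i,\ell_j$, and sort the pairs by level. Let $\mathrm{Id}-\gamma H=M^\T M$ be the Cholesky factorization with $M$ upper triangular. Set $B(u,v)=(\ip uv,M(u\otimes v))$, where the first coordinate has level $0$. Then $\|B\|^2=G$.

We claim that in a nonzero entry $M_{l,(i,j)}$ no level exceeds both others by two or more. For $l$ this follows from triangularity. If $\ell_j\ge\ell_i+2$, then column $(i,j)$ of $M^\T M$ vanishes on all pairs of level at most $\ell_j-2$. These pairs form an initial segment, so the same column of $M$ vanishes there too. The case of $i$ is symmetric. The coefficients of $\ip uv$ have the claimed property as well.

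Let $S$ be the coefficient array of $B$. Replace each index in each mode by a block with its own hidden vector of the same level, and let $\tX_{\rm pub}=0$. This family is $1$-local, and it is an isometric image of $S$. By \eqref{eq:range}, a triple as in (ii) is within $C\eta$ of the ranges of the three isometries. Properties (i) and (ii) follow, with $u_*$ the block of $a_J$.

\emph{The case $q=2$.} Use one hidden vector $\phi_\ell$ for each level. In the variables of level $\ell$, replace $e$ by $\phi_\ell$. Inner products in $E$ occur only within a level, so this is an orthogonal change of variables and Lemma~\ref{lmm:sphere} remains valid.

Index the vector variables by $i,j$. The barred terms of $F$ can be written as
\[
-\sum_{(i,j)}\big(c_{ij}\,t\,\bar\omega_j\bar\omega_i^2+c_{ij}'\,\bar\omega_i^4\big),\qquad|c_{ij}|\le1,\quad\tfrac16\le c_{ij}'\le\tfrac12 .
\]
The sum runs over the cubic monomials of $E$ that contain bars. They satisfy $|\ell_i-\ell_j|\le1$, and each $i$ and each $j$ occurs at most three times. We have divided each term $-\frac12\bar\omega_i^4$ equally among the pairs that start with $i$. Define $h_{ij}=\bar u_i\bar v_i\,\phi_{\ell_j}$ and
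\[
F_2=\ip{u\otimes v}{H(u\otimes v)}-\sum_{(i,j)}\Big(\tfrac12c_{ij}\ip{u_tv_j+v_tu_j}{h_{ij}}+c_{ij}'\|h_{ij}\|^2\Big).
\]
Regard $\|u\otimes v\|^2-\gamma F_2$ as a quadratic form in the free variables $(u\otimes v,h)$. It does not depend on $\Phi$. It is positive semidefinite for small $\gamma$, since its cross term is at most $C\gamma\|u\otimes v\|\|h\|$.

After averaging $H$, this form is invariant under a separate orthogonal transformation of $\bbR^D$ at each level. Let $\psi_\ell$ collect the scalar-times-vector blocks of $u\otimes v$ whose vector has level $\ell$, together with the $h_{ij}$ with $\ell_j=\ell$. Let $\psi$ be the rest of $u\otimes v$. By invariance, the form equals
\[
\|M\psi\|^2+\sum_\ell\|(M_\ell\otimes\mathrm{Id}_D)\psi_\ell\|^2
\]
for some matrices $M,M_\ell$ of bounded spectral norm.

The vector $M\psi$ has order $D^2$ coordinates, so we compress it. There is a matrix $\Omega$ with $O(\delta^{-8}\dim u)$ rows such that $|\,\|\Omega M\psi\|^2-\|M\psi\|^2|\le\delta^4$ for all unit $u,v$. Indeed, the error is a biquadratic form, so it suffices to bound it on a net of constant mesh and size $\exp(O(\dim u))$. A normalized Gaussian matrix achieves this by the $\chi^2$ tail bound. Set
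\[
B(u,v)=\big(\ip uv,\ \Omega M\psi,\ ((M_\ell\otimes\mathrm{Id}_D)\psi_\ell)_\ell\big).
\]
This map depends on $\Phi$ only through $h$, which contributes terms $\phi_{\ell_i}\otimes\phi_{\ell_i}\otimes\phi_{\ell_j}$. The family is therefore $2$-local. Finally, $B(\omega^0,\omega^0)$ involves only $\phi_0$ and $\phi_1$.
\end{proof}

\section{Pass Complexity Analysis}\label{sec:passes}

We now show that a $q$-local family can be hidden from every algorithm with $o(D^{q+1})$ bits, and then prove Theorem~\ref{thm:main}.

\subsection{Primer on concentration and information}

We use four standard facts; see \cite{blm} for the first three and \cite{bgl} for the last. Logarithms are natural.
\begin{enumerate}
\item A $d\times d\times d$ tensor with independent centered Gaussian entries of variance at most one has spectral norm at most $C\sqrt d$ with probability at least $1-e^{-d}$. This is a union bound over a net.
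\item A $b$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $\exp(-t^2/(2b^2))$.
\item For probability measures $P_1,P_0$ and bounded $g$, we have $\bbE_{P_1}g\le\mathrm{KL}(P_1\|P_0)+\log\bbE_{P_0}e^g$ (Donsker--Varadhan). The mutual information satisfies $\mathsf I(\Phi;\Pi)\le\bbE\,\mathrm{KL}(P_{\Pi|\Phi}\|P_0)$ for every reference law $P_0$.
\item On a product of spheres $S^{d-1}$ with $d\ge8$, let the Riemannian Hessian of $M$ have norm at most $d/4$. Then the measure with density proportional to $e^M$ satisfies $\mathrm{Var}\,g\le(2/d)\,\bbE\|\grad g\|^2$ (Bakry--\'Emery).
\end{enumerate}

Let $\cN$ be the standard Gaussian measure on $\bbR^{d\times d\times d}$. Let $\cN_{\theta,u}$ be its translate by $\theta\sqrt d\,u$, where $u=\phi_1\otimes\phi_2\otimes\phi_3$ is a product of unit vectors. Choose $C_0$ so that
\[
\cG=\{W:\spn W\le C_0\sqrt d\}
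\]
has probability at least $1-e^{-d}$ under all these measures with $|\theta|\le1$.

\subsection{One level per pass}

The following lemma says that a short description of a weakly perturbed Gaussian tensor carries little evidence about the perturbation. It holds for every set $A$, however that set was chosen. This is what allows the algorithm to read the same entries again.

\begin{lemma}\label{lmm:moment}
There is an absolute $\theta_0>0$ with the following property. Let $q\in\{1,2\}$, $d\ge8$, $|\theta|\le\theta_0$, and let $A\subseteq\cG$ have $\cN(A)=e^{-h}$. Then
\[
\log\bbE_\phi\left(\frac{\cN_{\theta,u}(A)}{\cN(A)}\right)^2\le C\Big(1+\sqrt{d^{\,1-q}h}\Big).
\]
Here $q+1$ of the three vectors are independent and uniform on the sphere, and the remaining one, if any, is fixed arbitrarily.
\end{lemma}

\begin{proof}
Let $Z(V)=\bbE_\phi\exp(\theta\sqrt d\ip Vu-\theta^2d)$. The expectation in the lemma equals $\bbE[Z(W+W')\mid W,W'\in A]$ for independent $W,W'\sim\cN$. We first bound the Lipschitz constant of $\log Z$ on the convex set $2\cG$.

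Fix $V\in2\cG$ and call the random vectors $\phi_1,\ldots,\phi_{q+1}$. The multilinear form $M=\theta\sqrt d\ip Vu$ in these vectors has spectral norm at most $2C_0\theta_0d\le d/12$. Its Riemannian Hessian has norm at most $d/4$. Let $\bbE_M$ denote expectation under the density proportional to $e^M$, and put $\psi=\phi_1\otimes\cdots\otimes\phi_q$.

Changing the signs of two vectors preserves this density. So a multilinear form in a nonempty proper subset of the vectors has mean zero. Applying Fact 4 once or twice gives
\[
\bbE_M\psi\psi^\T\preceq Cd^{-q}\,\mathrm{Id}.
\]
View $M$ as a $d^q\times d$ matrix. Given $\psi$, the last vector has density proportional to $\exp\ip{M^\T\psi}{\phi_{q+1}}$. By symmetry its mean is $a(\psi)M^\T\psi$ for a scalar $a(\psi)$. The derivative of the mean along the tilt is a variance, so Fact 4 gives $0\le a(\psi)\le2/d$. Each row of $M$ has norm at most $d$, and therefore
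\[
\|\bbE_Mu\|=\big\|\bbE_M[a(\psi)\psi\psi^\T]\,M\big\|\le Cd^{-q-1}\,d^{q/2+1}=Cd^{-q/2}.
\]
As $\nabla\log Z=\theta\sqrt d\,\bbE_Mu$, the Lipschitz constant is at most $b=Cd^{(1-q)/2}\le C$.

Extend $\log Z$ from $2\cG$ to a $b$-Lipschitz function $g$ on the whole space. Without conditioning, $\bbE Z(W+W')=1$. By Markov's inequality, $g(W+W')$ has a median at most $\log4$. Fact 2 then gives
\[
\Pr\big[g(W+W')>\log4+t\ \big|\ W,W'\in A\big]\le\exp\big(2h-t^2/(4b^2)\big).
\]
Integrating this tail from $t=b\sqrt{8h}$ bounds the conditional expectation of $e^g$ by $C\exp(b\sqrt{8h})$.
\end{proof}

\begin{theorem}\label{thm:stream}
Let $B,s\ge1$, $T\ge2$ and $0<\epsilon<1$. Put $r=\lceil CB^4\epsilon^{-2}\rceil$, and let $D=rd$ with
\[
d\ge2^{CBr^3T}s^{1/(q+1)}.
\]
Consider a $q$-local planted family with at most $B$ nonzero coefficients, all bounded by $B$, and a hidden vector $\phi_*$ of level $T$. There are a random pair $(\Phi,\tX)$ and a fixed order of the entries such that:
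\begin{enumerate}
\item[(i)] $\spn{\tX-\tX_\Phi}\le\epsilon$ with probability at least $0.9$.
\item[(ii)] If a streaming algorithm with $s$ bits and at most $T-2$ passes is told the hidden vectors of level at most $1$, and outputs $\hat u\in\bbR^D$ with $\|\hat u\|\le1$, then $|\ip{\hat u}{\phi_*}|\le\epsilon$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The distribution.} Draw each hidden vector as $r^{-1/2}(\phi^1,\ldots,\phi^r)$, with all pieces independent and uniform on $S^{d-1}$. A nonzero term then splits into $r^3$ subblocks. Discard its signal on the subblocks whose three piece numbers are not distinct. This changes the term by at most $B\sqrt{3/r}$ in norm.

Assign each remaining subblock to a \emph{player} $\pi$. Let $u_\pi$ be the product of its three pieces, which are independent, and let $\theta_\pi=S_{ijl}/\sqrt r$. Then $|\theta_\pi|\le\theta_0$. Given $\Phi$, the players receive independent tensors $W_\pi$ with laws
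\[
P_{\pi,\Phi}=\cN_{\theta_\pi,u_\pi}(\,\cdot\mid\cG).
\]
Let $\tX$ be $\tX_{\rm pub}$ plus $W_\pi/(r\sqrt d)$ on the subblock of each $\pi$. Before conditioning, this addition has the correct mean $S_{ijl}r^{-3/2}u_\pi$. By Fact 1, the noise in one whole block has spectral norm at most $C/\sqrt r$, except with probability $e^{-d}$. The conditioning affects the joint law by at most $Br^3e^{-d}$ in total variation. This proves (i).

\emph{The transcript.} List the entries player by player in order of decreasing height, and put the remaining entries, which are deterministic, last. Such a reversed order is familiar from pointer-chasing arguments \cite{go}. Fix the random string of the algorithm, and regard its state after each player as a message from that player. There are at most $M=Br^3T$ messages.

For a prefix $\Pi$ of this transcript, let $A_\pi\subseteq\cG$ be the set of inputs of $\pi$ consistent with its messages in $\Pi$. Under any product law of the inputs, the probability of $\Pi$ is the product of the probabilities of the sets $A_\pi$. Put $P_0=\cN(\,\cdot\mid\cG)$ and
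\[
\Lambda_\pi=\log\frac{P_{\pi,\Phi}(A_\pi)}{P_0(A_\pi)} .
\]
This random variable is zero at first, and it changes only when $\pi$ speaks. By the definition of $\cG$ it satisfies $|\Lambda_\pi|\le Cd$.

Let $\Phi_{\le\ell}$ and $\Phi_{>\ell}$ be the hidden vectors of level at most $\ell$ and above $\ell$. For $\ell\ge1$, give every player of height above $\ell$ the law $P_0$. The resulting law of $\Pi$ depends only on $\Phi_{\le\ell}$. Using it as the reference law in Fact 3 gives
\begin{equation}\label{eq:info}
\mathsf I(\Phi_{>\ell};\Pi\mid\Phi_{\le\ell})\le\sum_{\mathrm{height}(\pi)>\ell}\bbE\Lambda_\pi .
\end{equation}

For a bound in the other direction, let $\pi$ have height above $\ell+1$. By locality, at least $q+1$ of its pieces belong to $\Phi_{>\ell}$. Condition on $(\Pi,\Phi_{\le\ell})$ and apply the Donsker--Varadhan inequality to $2\Lambda_\pi$, with the posterior and the prior of $\Phi_{>\ell}$. Since $e^{\Lambda_\pi}\le2\cN_{\theta_\pi,u_\pi}(A_\pi)/\cN(A_\pi)$, Lemma~\ref{lmm:moment} bounds the exponential moment. Also $P_{\pi,\Phi}(A_\pi)\ge\Pr[\Pi\mid\Phi]$, and $\Pi$ has entropy at most $Ms$. Hence $\bbE\log(1/\cN(A_\pi))\le Ms+Cd$. By Jensen's inequality,
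\begin{equation}\label{eq:dv}
2\,\bbE\Lambda_\pi\le\mathsf I(\Phi_{>\ell};\Pi\mid\Phi_{\le\ell})+\Delta,\qquad\Delta=C\Big(1+\sqrt{d^{\,1-q}(Ms+d)}\Big).
\end{equation}

\emph{Each message at most doubles the potential, up to $\Delta$.} At the start of pass $\ell$, consider the potential
\[
\Psi=\sum_{\mathrm{height}(\pi)>\ell}\max\{\bbE\Lambda_\pi,0\}.
\]
The players of height above $\ell+1$ speak first. When one of them does, \eqref{eq:info} and \eqref{eq:dv} for the extended transcript give
\[
2\,\bbE\Lambda_\pi^{\rm new}\le\Psi^{\rm old}+\bbE\Lambda_\pi^{\rm new}+\Delta .
\]
Thus $\Psi^{\rm new}\le2\Psi^{\rm old}+\Delta$. Once all of them have spoken, remove the players of height $\ell+1$ from the sum. The rest of the pass does not change the remaining terms, which form the potential for pass $\ell+1$.

Initially $\Psi=0$. After $p\le T-2$ passes, \eqref{eq:info} therefore gives
\[
\mathsf I(\Phi_{>p+1};\Pi\mid\Phi_{\le p+1})\le2^M\Delta .
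\]
For a fixed unit vector $v$ and a uniform $\phi\in S^{d-1}$ we have $\bbE\exp(d\ip v\phi^2/4)\le\sqrt2$. Apply Fact 3 to each piece of $\phi_*$ and the corresponding normalized piece of $\hat u$, and combine the pieces by Cauchy--Schwarz. This gives
\[
\bbE\ip{\hat u}{\phi_*}^2\le4(2^M\Delta+1)/d\le\epsilon^2/10
\]
by the choice of $d$. Markov's inequality proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $\delta=1/m$ with $\delta^3$ a sufficiently large constant multiple, up to a factor $2$, of $\eps(\log\log(1/\eps))^{3/2}$. Since $R^2=O(\log\log(1/\delta))$, both $\eps$ and $\delta^4$ are then small fractions of the tolerance $\eta$ in Theorem~\ref{thm:tensor}. Apply Theorem~\ref{thm:stream} to the family of that theorem, with $\epsilon=\delta^4$, $B=\delta^{-C}$ and the smallest admissible $d$. The dimensions of $\tX$ are at most $\exp(\eps^{-C})s^{1/(q+1)}$.

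Lemma~\ref{lmm:rank} in the Appendix converts $\tX$, with the initial triple of Theorem~\ref{thm:tensor}(i), to order $N$, rank $K$ and dimension $I$. Divide by a constant and round the entries to $O(\log I)$ bits. On the event in Theorem~\ref{thm:stream}(i), the result has $f_{\sup}\le1$ and a rounding error of norm at most $\delta^4$. It has at most $C_\eps s^{3/(q+1)}$ nonzeros. All these operations can be applied to the stream entry by entry.

On the same event, an $\eps$-solution gives a triple for $\tX_\Phi$ with $f\ge2-\eta$ and $\|\grad f\|\le\eta$. A correct algorithm therefore produces, with probability at least $0.6$, a vector $u_*$ with $|\ip{u_*}{\phi_*}|\ge1/(4R)>\delta^4$. By Theorem~\ref{thm:stream}(ii) it makes more than $T-2$ passes, and \eqref{eq:T} completes the proof.
\end{proof}

\subsection{Matching algorithms}

For $q=1$ we use the following result \cite[Theorem 2]{guilty}. Suppose that $g$ on a Euclidean space has $C$-Lipschitz first and third derivatives, and that its initial value exceeds its infimum by at most $C$. For small $\eps$, a deterministic method finds a point with $\|\nabla g\|\le\eps$ using $O(\eps^{-5/3}\log(1/\eps))$ values and gradients. Its outer iterates never increase $g$.

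For $q=2$ we combine the two-sided curvature step of \cite{guilty} with an idea from Nesterov's work on convex functions \cite{nesterov}: a Hessian can control the third derivative when the fourth is bounded.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Finite memory.} It suffices to give a deterministic method, valid for $f_{\sup}\le2$, that evaluates $O(I^q)$ linear functionals of $\tX$ exactly in each pass. Indeed, we may orthonormalize each functional against all earlier ones, accumulate it with $O(\log I)$ bits, and store all the answers. The functionals are determined by the stored answers. By orthonormality, these answers are exact for a tensor within distance $1/I$ of $\tX$. An $\eps/2$-solution for that tensor is an $\eps$-solution for $\tX$.

\emph{Removing the constraints.} For $W_n\in\bbR^{I\times K}$ let
\[
\pi(W)=\sum_n\|W_n^\T W_n-\mathrm{Id}\|^2,\qquad U_n=W_n(W_n^\T W_n)^{-1/2}.
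\]
Choose a smooth $\chi:\bbR\to[0,1]$ that is $1$ up to $1/4$ and $0$ from $1/2$ on, and put
\[
g(W)=\chi(\pi)\big(16\pi-f(\{U\})\big)+1-\chi(\pi).
\]
By \eqref{eq:multi}, $g$ and its first four derivatives are bounded independently of $I$. If $g(W)\le g(U^0)$, then $\pi<1/4$ and $f(\{U\})\ge f(\{U^0\})$. In that region, the component of $\nabla_{W_n}g$ orthogonal to the columns of $W_n$ is $-\grad_nf\,(W_n^\T W_n)^{-1/2}$. Hence $\|\grad f\|\le2\|\nabla g\|$.

The matrices $Y_n$, which have $O(I)$ entries, determine $g$ and $\nabla g$. The cited result now proves the case $q=1$.

\emph{The case $q=2$.} The contractions of $\tX$ in all but two modes have $O(I^2)$ entries and determine $H=\nabla^2g(W)$. Rescale $g$ so that its second and fourth derivatives have norm at most $1$, and let $\delta=c\eps^{1/3}$. If $H$ has a unit eigenvector $v$ with eigenvalue below $-\delta^2$, one of the points $W\pm\delta v$ lowers $g$ by at least $\delta^4/3$. Move there and repeat. Otherwise put
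\[
h(y)=\delta^2(H+2\delta^2\mathrm{Id})^{-1/2}y,\qquad
\psi(y)=\delta^{-4}\big(g(W+h(y))-g(W)+\delta^2\|h(y)\|^2\big).
\]
Then $\|h(y)\|\le\delta\|y\|$, $\nabla^2\psi(0)=\mathrm{Id}$, and the fourth derivative of $\psi$ has norm at most $1$.

Starting from $y_0=0$, compute $y_{i+1}=y_i-\nabla\psi(y_i)$ for $i\le i_*=\lceil\log_2(2/\delta)\rceil$. Let $V$ be the span of these vectors. One more pass determines $\psi$ on all of $V$: contract $\tX$ with all columns of $W$ and of the $h(y_i)$. If $\psi(y)\le-c_1$ somewhere in the unit ball of $V$, where $c_1$ is a small constant, move to $W+h(y)$ and repeat.

Otherwise, Taylor's formula at $\pm ty$ gives, for unit $y\in V$ and $0\le t\le1$,
\[
\big|t\ip{\nabla\psi(0)}y+\tfrac16t^3D^3\psi(0)[y,y,y]\big|\le c_1+t^2 .
\]
The choices $t=1$ and $t=1/2$ bound $D^3\psi(0)$ on $V$ by $C$. The choice $t=\sqrt{c_1}$ then gives $\|\nabla\psi(0)\|\le C\sqrt{c_1}$. All computed gradients lie in $V$, so the $y_i$ are also the gradient iterates of $\psi|_V$. On a ball of small constant radius, the Hessian of $\psi|_V$ is within $1/2$ of the identity. For small $c_1$ the iteration stays in this ball, contracts by $1/2$, and decreases $\psi$.

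Thus $y=y_{i_*}$ satisfies $\|y\|\le1$, $\psi(y)\le0$ and $\|\nabla\psi(y)\|\le\delta/2$. It follows that $g(W+h(y))\le g(W)$ and $\|\nabla g(W+h(y))\|\le3\delta^3$, and we stop. Every other round lowers $g$ by $c\delta^4$ and takes $O(\log(1/\delta))$ passes. The total is $O(\eps^{-4/3}\log(1/\eps))$.
\end{proof}

\noindent\textbf{Remark.} The factor $2^M$ in the proof of Theorem~\ref{thm:stream} is the reason why $I$ must be exponentially large. Theorem~\ref{thm:main} therefore settles guarantees that do not depend on the dimension, such as the inequality for HOQRI in \cite{hoqri}. It does not exclude a better power of $\eps$ at the price of factors of $\log I$. It also does not cover algorithms that may reorder the nonzeros or access them at random.

\section{Conclusions}

For very large tensors read in a worst-case order, the number of passes needed to reach a stationary point of the Tucker problem falls in steps as the memory grows. The exponent is $5/3$ from just above the memory of HOQRI up to $o(I^2)$ bits, and $4/3$ from just above $I^2$ up to $o(I^3)$ bits. Two cases remain open: dimensions polynomial in $1/\eps$, and memory between $I^3$ and $I^N$ when $N\ge4$.

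\appendix
\section{Supporting results for Sections~\ref{sec:stationary} and~\ref{sec:passes}}

\begin{lemma}\label{lmm:barrier}
Let $Q(\rho,z)\le10^{-5}$ and $\mu=\partial Q/\partial\rho$. Let $\epsilon\ge\max\{\|\nabla_zQ\|,2^{-2^k}\}$, with $k\ge2$. Then:
\begin{enumerate}
\item[(i)] $|z_i|\le1+\sqrt{2Q}$ for all $i$, and $|\rho|\le1+2\sqrt{2Q}$;
\item[(ii)] if $|\rho|\le0.45$, then $|\mu|\le13\epsilon$;
\item[(iii)] if $\rho\ge0$, then $\mu\ge-3^k\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_0=z_1-\rho=-\mu$, $r_i=z_{i+1}-z_i^2$ and $r=\max_i|r_i|\le\sqrt{2Q}<0.005$. The gradient in $z$ gives
\[
|r_{i-1}-2z_ir_i|\le\epsilon,\qquad i=1,\ldots,k .
\]
Part (i) follows by backward induction from $z_i^2\le|z_{i+1}|+r$.

For (ii), forward induction gives $|z_i|\le0.46$. Thus $|r_{i-1}|\le0.92|r_i|+\epsilon$, and $r\le\max\{|r_k|,12.5\epsilon\}$. A second forward induction, starting from $|z_2|\le1/4+r$, gives $|z_i|\le2^{-2^{i-1}}+4r$. Hence $|r_k|=z_k^2\le2\epsilon+32r^2\le2\epsilon+r/2$, and so $r\le13\epsilon$.

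For (iii), note that $r_k\le0$, and that $r_{i-1}>0$ implies $z_i>0$. Therefore $\max\{r_{i-1},0\}\le3\max\{r_i,0\}+\epsilon$, which gives $r_0\le3^k\epsilon$.
\end{proof}

\begin{lemma}\label{lmm:rank}
Let $\tX$ be a third-order tensor with $\spn\tX\le3$, with an initial triple of rank-one objective at least $1$. Pad it with zeros and multiply it by a coordinate vector in each of $N-3$ new modes. Form the direct sum of the result with $M\sum_{i<K}e_i^{\otimes N}$, where the $e_i$ are new coordinate vectors and $M$ is a large constant. Extend the initial vectors to factors by adding the columns $e_1,\ldots,e_{K-1}$.

The new tensor has $f_{\sup}\le C$. For $\eps\le c$, each of its rank-$(K,\ldots,K)$ $\eps$-solutions yields, without access to $\tX$, a rank-one $C\eps$-solution for $\tX$.
\end{lemma}

\begin{proof}
The bound on $f_{\sup}$ follows from \eqref{eq:multi}. For $K=1$, \eqref{eq:range} shows that the components in all added zero slices have norm $O(\eps)$. We delete them and normalize.

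Let $K>1$. Let $\Pi$ project on the span of $e_1,\ldots,e_{K-1}$, let $P_n=U_nU_n^\T$, and put
\[
\Delta=\max_n\|(\mathrm{Id}-P_n)\Pi\| .
\]
Until $M$ is fixed, constants do not depend on it. The condition on the objective gives
\[
M\sqrt{K-1}\le\sqrt f\le M\sqrt{K-1-\Delta^2}+C,
\]
so $\Delta^2\le C/M$.

Take $n$ attaining the maximum. In every mode $l$ we have $\Pi P_l\Pi=\Pi+O(\Delta^2)$ and $(\mathrm{Id}-\Pi)P_l\Pi=O(\Delta)$. With respect to $\Pi$ and its complement, $Y_nY_n^\T$ therefore has diagonal blocks $M^2\Pi+O(M^2\Delta^2)$ and $O(1)$, and off-diagonal blocks $O(M\Delta)$. Hence
\[
\eps\ge\|(\mathrm{Id}-P_n)Y_nY_n^\T P_n\Pi\|\ge M^2\Delta-C(M^2\Delta^2+M\Delta).
\]
For a large constant $M$ this gives $\Delta\le\eps$.

In each mode choose a unit vector $u_n$ in the range of $U_n$ that is orthogonal to $e_1,\ldots,e_{K-1}$. Up to a change of basis, $U_n$ is within $C\Delta$ of $[e_1,\ldots,e_{K-1},u_n]$. At factors of this form, the objective is $M^2(K-1)$ plus the rank-one objective of $\{u\}$. So $\{u\}$ is a rank-one $C\eps$-solution, and the case $K=1$ applies.
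\end{proof}

\end{document}
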